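# Sampling and Volume Computation over Monotone Convex Sets with Nearly Optimal Numbers of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a nearly uniform point of any down-monotone convex body in $\mathbb R^n_+$ can be drawn from a cold start with $\tilde O(n)$ membership queries, and that its volume can be found to relative error $\epsilon$ with $\tilde O(n^2/\epsilon^2)$ queries. Both bounds are optimal up to logarithmic factors, and both extend to all unconditional log-concave densities. They rest on a random walk that contracts relative entropy by the factor $1-1/n$ on every such body.

## 1 INTRODUCTION.

This paper determines, up to logarithmic factors, how many membership queries are needed to sample from a *corner* and to estimate its volume. A corner is a compact convex set $K\subseteq\mathbb R^n_+$ with nonempty interior which is down-monotone (i.e., $0\le y\le x\in K$ implies $y\in K$). An unconditional convex body (i.e., one invariant under sign changes of the coordinates) consists of $2^n$ reflected copies of a corner, so the results apply to these bodies too.

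Our starting point is the work of Kannan, Mount and Tayur [12], who optimized over an up-monotone convex set by a random walk driven by a membership oracle. Corners occur twice in their problem. The feasible stock levels below an upper bound $x^u$ form a corner when measured from $x^u$. The demands $\{d\ge0: Ud\le q\}$ that can be met from a stock $q$ form another. Their mixing proof uses an isoperimetric inequality valid for all convex bodies, which leaves open whether monotonicity makes sampling any easier. We show that it does, and by how much.

Polynomial time sampling and volume computation for general convex bodies began with Dyer, Frieze and Kannan [8]. At present, a body can be rounded with $\tilde O(n^3)$ queries, after which a sample from a warm start costs $\tilde O(n^2)$ and the volume costs $\tilde O(n^3/\epsilon^2)$ [16, 6]. We know of no better published bounds for corners. For general bodies, nearly $n^2$ queries are necessary for the volume [20] and even for one sample [21]. Thus our sampler is faster, by a factor of nearly $n$, than any general purpose sampler can be.

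Walks that move along coordinate axes have polynomial mixing bounds on general bodies [14, 9], and an $O(n\log n)$ bound on the simplex [5]. The closest analysis to ours is that of Ascolani, Lavenant and Zanella [1]. Using triangular transport maps, they show that the Gibbs sampler contracts entropy at a rate set by the condition number of a smooth, strongly log-concave density. We use the same maps [13], in the manner of Gromov's proof of the isoperimetric inequality [10], but for a different walk and with no condition number. Our walk resembles the bases-exchange walk on a matroid, whose entropy contraction is due to Cryan, Guo and Mousa [7]. Walks that travel to a boundary and then choose a new direction there appear in [4, 3].

## 2 ALGORITHM OUTLINE AND QUERY BOUNDS.

A step of the walk has two halves.

**Up.** From $x\in K$, choose a coordinate uniformly at random and raise it until the boundary of $K$ is reached, at a point $z$.

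**Down.** Let $a\cdot y=1$ be the tangent hyperplane at $z$. Choose coordinate $j$ with probability $a_jz_j$, and multiply $z_j$ by a uniform random number in $(0,1)$.

Monotonicity gives $a\ge0$, so the numbers $a_jz_j$ are indeed probabilities. The walk has no step size and rejects no moves. Our central result is that each step multiplies the relative entropy to the uniform distribution by at most $1-1/n$, whatever the shape of $K$.

Computing $a$ would cost about $n$ queries. However, we need only one index $j$, and monotonicity lets us draw it by binary search. A step therefore costs a logarithmic number of queries.

Throughout, $n\ge2$ and $0<\delta,\epsilon\le1/2$. We are given $r,R>0$ such that $re_i\in K$ for each unit vector $e_i$ and $K\subseteq[0,R]^n$. These numbers are used only in an initial rescaling, which costs $O(n\log\log(4R/r))$ queries. After it, a point within total variation distance $\delta$ of uniform costs

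$$O\!\left(n\log^2\frac n\delta\right)$$

queries, and the volume, to relative error $\epsilon$, costs

$$O\!\left(\frac{n^2}{\epsilon^2}\log^5\frac n\epsilon\right).$$

The corresponding lower bounds are

$$\Omega(n)\qquad\text{and}\qquad\Omega\!\left(\frac{n^2}{\epsilon^2\log^6(n/\epsilon)}\right),$$

the second provided $n\ge C\log^3(n/\epsilon)$ for an absolute constant $C$. For unconditional log-concave functions, sampling costs one more logarithm and integration costs the same as volume. We work with real arithmetic, and use $O(n)$ operations per query.

Section 3 finds the steady state of the walk, and section 4 proves the entropy contraction. Section 5 implements the walk with a membership oracle. Section 6 treats log-concave densities, and section 7 gives the volume algorithm. The lower bounds and one error estimate are in the appendices.

## 3 THE WALK AND ITS STEADY STATE.

Let $N(x)=\inf\{\lambda>0:x\in\lambda K\}$ be the gauge function of $K$. On $\mathbb R^n_+$ it is convex, homogeneous and nondecreasing in each coordinate. Put

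$$K^\circ=\{x>0:N(x)<1\},\qquad S=\{z>0:N(z)=1\},\qquad V=\operatorname{vol}K.$$

Let $\mu$ be the uniform distribution on $K^\circ$, and let $\sigma$ be the distribution of $x/N(x)$ for $x\sim\mu$ (the *cone measure* on $S$). Under $\mu$, the variable $N(x)^n$ is uniform on $(0,1)$ and independent of $x/N(x)$.

The gauge is differentiable at $\sigma$-almost every $z$, and there $z\cdot\nabla N(z)=1$. The down move uses the probabilities

$$p_j(z)=z_j\,\partial_jN(z).$$

Its definition on the exceptional null set is immaterial.

For $x\in K^\circ$, let $T_ix$ be the point of $S$ reached by raising $x_i$. It is unique by convexity, and it does not depend on $x_i$. Let $S_i=T_i(K^\circ)$, and let $P_i$ be the projection of $K^\circ$ along $e_i$. We also write $T_iy$ for the point of $S_i$ above $y\in P_i$.

**Lemma 1** *For every Borel function $\varphi\ge0$ on $S$,*

$$\int_{P_i}\varphi(T_iy)\,dy=nV\int_S\varphi\,\partial_iN\,d\sigma. \tag{1}$$

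*The up move carries $\mu$ to $\sigma$, and the down move carries $\sigma$ to $\mu$.*

**Proof** A point $z\in S$ lies in $S_i$ exactly when $z-te_i\in K^\circ$ for all small $t>0$. Where $N$ is differentiable, this is equivalent to $\partial_iN(z)>0$, by convexity.

The outer unit normal is $\nabla N/\|\nabla N\|_2$. So, with $dA$ denoting surface area, we have $d\sigma=dA/(nV\|\nabla N\|_2)$. The set $S_i$ is the graph of a concave function over $P_i$, and on it $dy=\partial_iN\,dA/\|\nabla N\|_2$. This proves (1).

Now draw $x\sim\mu$ and a uniform index $i$, and put $z=T_ix$. The points $x$ that lead to a given $(i,z)$ form a segment of length $z_i$. By (1), the pair $(i,z)$ has distribution $p_i(z)\,d\sigma(z)$. Given the pair, $x_i$ is uniform on $(0,z_i)$. Hence $z\sim\sigma$, and the conditional distribution of $x$ given $z$ is the down move. $\square$

### 3.1 General Remarks

It matters that the lowered coordinate can differ from the raised one. Split the coordinates into equal halves $A$ and $B$, and take the corner $\max_Ax_i+\max_Bx_i\le1$. The function $\max_Ax_i$ has variance of order $1/n$. In the steady state, resampling one random coordinate decreases it with probability at most $1/n$, and by at most the gap between the two largest coordinates in $A$. This gap has mean square $O(1/n^2)$. So the Gibbs sampler has spectral gap $O(1/n^2)$ on this corner.

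The densities we treat are largest at the apex of the corner. The bias $e^{-\beta c\cdot x}$ used in [12] pushes the other way, and no nearly linear bound is possible for it in general. To see this, let $g$ be the gauge of any convex body in the hyperplane $\sum x_i=0$ that contains the unit ball of that hyperplane. Let $P$ be the orthogonal projection onto the hyperplane. The convex set

$$\Big\{x:\sum x_i\ge\max(g(Px)-1,0)\Big\}$$

is up-monotone, and one query to the body decides membership in it. Under the density proportional to $e^{-\beta\sum x_i}$ on this set, $Px$ is nearly uniform in the body once $\beta\gg n$. The lower bound of [21] therefore applies.

## 4 ENTROPY CONTRACTION OF THE MARKOV CHAIN.

We first prove an integral inequality for corners, and then obtain the contraction by duality. For the cube, the inequality is a form of the functional Loomis–Whitney inequality.

### 4.1 The Knothe map.

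Let $\rho$ be a Borel function on $K^\circ$, bounded above and away from zero, with $\int\rho\,d\mu=1$. The Knothe map [13] from $\rho\mu$ to $\mu$ is a Borel map $\Phi:K^\circ\to K^\circ$ with these properties:

(a) $\Phi_i$ depends only on $x_1,\dots,x_i$ and is nondecreasing in $x_i$.

(b) $\prod_i\partial_i\Phi_i=\rho$ almost everywhere.

We recall the construction. The number $x_i$ is some quantile of the $i$th coordinate under $\rho\mu$, given the earlier coordinates $x_1,\dots,x_{i-1}$. One takes $\Phi_i(x)$ to be the same quantile under $\mu$, given that the earlier coordinates are $\Phi_1(x),\dots,\Phi_{i-1}(x)$. Then $\partial_i\Phi_i$ is almost everywhere the ratio of the two conditional densities, and multiplying these ratios gives (b).

For $z\in S$ define the boundary values

$$\Psi_i(z)=\begin{cases}\lim_{t\downarrow0}\Phi_i(z-te_i)&z\in S_i,\\ 0&\text{otherwise.}\end{cases}$$

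These limits are taken from different directions, so the next statement needs a proof.

**Lemma 2** *$\Psi(z)\in K$ for every $z\in S$.*

**Proof** Let $k$ be the largest index with $z\in S_k$. (If there is none, $\Psi(z)=0$.) Let $x=z-te_k\in K^\circ$ with $t>0$ small. If $i<k$ and $z\in S_i$, then (a) gives, for all small $t'>0$,

$$\Phi_i(z-t'e_i)=\Phi_i(x-t'e_i)\le\Phi_i(x).$$

Therefore the vector

$$(\Psi_1(z),\dots,\Psi_{k-1}(z),\Phi_k(x),0,\dots,0)$$

lies between $0$ and $\Phi(x)$, and so belongs to $K$. Now let $t\downarrow0$. $\square$

### 4.2 An inequality for corners.

**Lemma 3** *If $h$ is a positive Borel function on $S$, bounded above and away from zero, then*

$$\left(\int_{K^\circ}\prod_{i=1}^nh(T_ix)^{1/(n-1)}\,d\mu(x)\right)^{1-1/n}\le\int_Sh\,d\sigma. \tag{2}$$

**Proof** Write $h_i=h\circ T_i$, and let $Z$ be the integral on the left. Take the Knothe map for $\rho=Z^{-1}\prod_ih_i^{1/(n-1)}$. By (b) and the inequality of arithmetic and geometric means,

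$$\sum_ih_i\,\partial_i\Phi_i\ \ge\ n\big((Z\rho)^{n-1}\rho\big)^{1/n}=nZ^{1-1/n}\rho$$

almost everywhere. Integrating gives

$$\sum_i\int_{K^\circ}h_i\,\partial_i\Phi_i\,dx\ \ge\ nVZ^{1-1/n}. \tag{3}$$

On each segment parallel to $e_i$, the function $h_i$ is constant, while $\Phi_i$ is nonnegative and nondecreasing. Integrating along these segments and using (1),

$$\int_{K^\circ}h_i\,\partial_i\Phi_i\,dx\ \le\ \int_{P_i}h(T_iy)\Psi_i(T_iy)\,dy=nV\int_Sh\,\Psi_i\,\partial_iN\,d\sigma. \tag{4}$$

By convexity of $N$ and Lemma 2,

$$\Psi(z)\cdot\nabla N(z)=N(z)+(\Psi(z)-z)\cdot\nabla N(z)\le N(\Psi(z))\le1.$$

So the sum of (4) over $i$ is at most $nV\int h\,d\sigma$. Comparing with (3) proves (2). $\square$

### 4.3 The contraction.

Let $D(\nu\|\mu)=\int\log(d\nu/d\mu)\,d\nu$ denote relative entropy. We use three standard facts. Applying the same Markov kernel to both arguments cannot increase $D$. The total variation distance is at most $\sqrt{D/2}$ (Pinsker's inequality). Finally,

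$$D(\nu\|\mu)=\sup_g\Big(\int g\,d\nu-\log\int e^g\,d\mu\Big), \tag{5}$$

where $g$ ranges over bounded Borel functions.

**Theorem 1** *Let $K$ be any corner and $\nu$ any distribution on $K^\circ$. Let $\nu^\uparrow$ be the distribution after an up move, and $\nu_t$ the distribution after $t$ full steps. Then*

$$D(\nu^\uparrow\|\sigma)\le\Big(1-\frac1n\Big)D(\nu\|\mu),\qquad D(\nu_t\|\mu)\le\Big(1-\frac1n\Big)^tD(\nu\|\mu).$$

**Proof** Let $g$ be a bounded Borel function on $S$. By (5), followed by Lemma 3 with $h=e^g$,

$$\frac n{n-1}\int g\,d\nu^\uparrow=\int\frac{\sum_ig(T_ix)}{n-1}\,d\nu(x)\le D(\nu\|\mu)+\frac n{n-1}\log\int e^g\,d\sigma.$$

Rearranging and taking the supremum over $g$ gives the first inequality. The second follows because the down move carries $\sigma$ to $\mu$. $\square$

The constant is best possible. Equality holds throughout when $K$ is the unit cube and $\nu$ is uniform on the half $x_1\le1/2$.

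## 5 SAMPLING PROCEDURE.

With a membership oracle we can find neither the boundary nor its normal exactly, and the normal may be discontinuous. We handle this by adding two moves to the walk: a small random shake, and a fresh choice of the radius $N(x)$. These absorb the numerical errors, so that the algorithm can be coupled to agree exactly with an ideal chain.

### 5.1 Rescaling and bisection.

For each $i$, binary search among the numbers $2^kr$ finds $r_i$ with $r_ie_i\in K$ and $2r_ie_i\notin K$. This is the initial rescaling of section 2. We change units so that every $r_i=1$. Then

$$\operatorname{conv}(0,e_1,\dots,e_n)\subseteq K\subseteq[0,2]^n,\qquad \|x\|_\infty/2\le N(x)\le\|x\|_1. \tag{6}$$

For $w>0$, (6) places $\log N(w)$ in a known interval of length at most $\log 2n$. Given a tolerance $\theta$, bisection with $O(\log(n/\theta))$ queries finds a multiple $\operatorname{Scale}(w)$ of $w$ whose gauge lies in $[e^{-\theta},1]$.

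### 5.2 Choosing the coordinate to lower.

Define $F(y)=\log N(e^{y_1},\dots,e^{y_n})$. This function is nondecreasing and satisfies $F(y+t\mathbf 1)=F(y)+t$, so it is 1-Lipschitz for $\|\cdot\|_\infty$. It is also convex, since $N$ is a supremum of linear forms with nonnegative coefficients. Where it is differentiable, $\nabla F(y)=p(z)$ with $z=e^y/N(e^y)$.

For $\tau>0$, put $v_k=\tau(e_1+\dots+e_k)$ and $v_0=0$, and define

$$q_j(y)=\frac{F(y+v_j)-F(y+v_{j-1})}{\tau}.$$

The $q_j$ are nonnegative and sum to 1. Their partial sums telescope, which allows us to sample from $q$ by binary search.

The next lemma, proved in Appendix B, says that $q$ is close to $\nabla F$ after a shake. Random perturbation before taking differences comes from Lee, Sidford and Vempala [15]. Binary search was used to sample a gradient coordinate in submodular minimization in [2].

**Lemma 4** *If $y$ is uniform in an axis-parallel cube of side $2\eta$, the expected total variation distance between $q(y)$ and $\nabla F(y)$ is at most $n^3\tau/(2\eta)$.*

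### 5.3 The algorithm.

In Figure 1, each line that uses $u$ draws a fresh uniform number in $(0,1)$.

> **Input:** $\delta$ and a membership oracle for $K$, rescaled as in section 5.1.
>
> $M\leftarrow\lceil n\log(2n\log(2n)/\delta^2)\rceil$ (number of steps)
>
> $\kappa\leftarrow\delta/(14(M+1))$, $\quad\eta\leftarrow\kappa/n$, $\quad\tau\leftarrow\kappa\eta/n^3$, $\quad\theta\leftarrow\kappa\tau$
>
> $w\leftarrow$ a uniform point of $\operatorname{conv}(0,e_1,\dots,e_n)$
>
> $x\leftarrow u^{1/n}\operatorname{Scale}(w)$
>
> **repeat** $M$ times
>
> 1. (Up) Choose $i$ uniformly. By bisection on $[x_i,2]$, find $t\ge x_i$ with $0\le(T_ix)_i-t\le\theta^2$. Let $w$ be $x$ with $x_i$ replaced by $t$.
> 2. (Shake) Multiply each $w_k$ by $e^{\xi_k}$, with $\xi$ uniform in $[-\eta,\eta]^n$. Then set $w\leftarrow\operatorname{Scale}(w)$.
> 3. (Select) By binary search, find the least $j$ with $e^{-u\tau}(e^\tau w_1,\dots,e^\tau w_j,w_{j+1},\dots,w_n)\notin K$. If there is none, take $j=n$.
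> 4. (Down) $w_j\leftarrow uw_j$.
> 5. (Radius) $x\leftarrow u^{1/n}\operatorname{Scale}(w)$.
>
> **endrepeat**
>
> **return** $x$

Figure 1: **AlgorithmA**.

**Theorem 2** *AlgorithmA makes $O(n\log^2(n/\delta))$ membership queries. It returns a point of $K$ whose distribution is within total variation distance $\delta$ of uniform.*

**Proof** Since $1/\theta$ is polynomial in $n/\delta$, each iteration makes $O(\log(n/\delta))$ queries. This gives the count. The output lies in $K$ by line 5.

*The ideal chain.* One iteration consists of four exact moves:

- Make an up move, reaching $z\in S$.
- Propose the point of $S$ on the ray through $(z_ke^{\xi_k})_k$, and accept it by the Metropolis rule for $\sigma$.
- Make a down move.
- Rescale the point so that its gauge is $u^{1/n}$.

The chain starts from a uniform point of the simplex, followed by the last of these moves.

To specify the Metropolis rule, take logarithms and identify $S$ with $\mathbb R^n/\mathbb R\mathbf 1$. There the proposal is symmetric. Substituting $x=e^y$ in $\mu$ and integrating along $\mathbf 1$ shows that $\sigma$ has density proportional to $\exp(\sum_ky_k-nF(y))$. A proposal changes the exponent by at most $2n\eta$, so it is rejected with probability at most $2n\eta$.

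The second move preserves $\sigma$ and the fourth preserves $\mu$. By Theorem 1, each iteration therefore contracts relative entropy by the factor $1-1/n$. By (6), the initial relative entropy is at most $\log(2^nn!)\le n\log 2n$. After $M$ iterations it is at most $\delta^2/2$, and so the total variation distance from $\mu$ is at most $\delta/2$.

*The coupling.* Suppose that the algorithm and the ideal chain begin an iteration at the same point $x$. We couple their random choices in order, and list the ways in which they can separate.

(i) In the ideal chain $N(x)^n$ is uniform, so $N(x)>1-\theta$ has probability at most $n\theta$. Outside this event, $x+\theta e_i\in K$ by (6). Then $(T_ix)_i\ge\theta$, so $\log t$ and $\log(T_ix)_i$ differ by at most $2\theta$.

(ii) Before normalization, the logarithms of the two shaken points are uniform in cubes of side $2\eta$. The centers differ in one coordinate, by at most $2\theta$. So the two can be made equal, to $y$ say, except with probability $\theta/\eta$.

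(iii) The ideal chain rejects its proposal with probability at most $2n\eta$.

(iv) After line 2, write $N(w)=e^{-a}$ with $0\le a\le\theta$. Line 3 returns the least $j$, if any, with

$$F(y+v_j)-F(y)>u\tau+a.$$

If $a$ were zero, this index would have distribution $q(y)$. The shift by $a$ changes the distribution by at most $\theta/\tau$. The ideal chain, having accepted, draws its index from $\nabla F(y)$. Apply Lemma 4 to the ideal proposal, which is uniform in its cube. The probability that the two processes first separate at this choice is at most $\theta/\tau+n^3\tau/(2\eta)$.

(v) With the same index and the same multiplier, the two down moves produce points on the same ray. After line 5, $N(x)^n$ is uniform on $(0,e^{-na'})$ for some $0\le a'\le\theta$. In the ideal chain it is uniform on $(0,1)$. So the new points can be made equal except with probability $n\theta$.

These probabilities add up to at most $7\kappa$. The initial points can be coupled as in (v). Hence the outputs differ with probability at most $7\kappa(M+1)=\delta/2$. $\square$

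## 6 LOG-CONCAVE DENSITIES.

Call $f:\mathbb R^n_+\to[0,\infty]$ *admissible* if it is convex, lower semicontinuous and nondecreasing in each coordinate, $f(0)=0$, and $\{f\le1\}$ is a corner. Up to a constant factor and a null set, the functions $e^{-f}$ are exactly the restrictions to the orthant of the unconditional log-concave densities.

A query now returns $f(x)$. When $f$ is $0$ on $K$ and $\infty$ elsewhere, this is a membership query. We assume that $r,R$ are given for $\{f\le1\}$, and we rescale this corner as in section 5.1. Convexity and $f(0)=0$ then give

$$f(x)\le\|x\|_1\ \text{ if }\|x\|_1\le1,\qquad \|x\|_\infty\le2\max(1,f(x)). \tag{7}$$

Let $\pi$ have density proportional to $e^{-f}$. The quantity $t^n\int e^{-tf}=\int e^{-tf(x/t)}dx$ is nondecreasing in $t$. Differentiating at $t=1$ gives the well-known bound

$$\mathbb E_\pi f\le n. \tag{8}$$

For $c>0$ consider the corner in $\mathbb R^{2n}$

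$$L_c=\{(x,y)\in\mathbb R^n_+\times\mathbb R^n_+: f(x)+\|y\|_1\le c\}.$$

The $x$-marginal $\pi_c$ of its uniform distribution has density proportional to $(c-f)_+^n$. Starting from $c_0=1$, we iterate

$$x_k\sim\pi_{c_k},\qquad c_{k+1}=f(x_k)+\Gamma_k, \tag{9}$$

where the $\Gamma_k$ are independent with density $t^ne^{-t}/n!$ on $t>0$.

This is the two-block Gibbs sampler for the joint density proportional to $e^{-c}(c-f(x))_+^n$, whose $x$-marginal is $\pi$. It is a form of slice sampling; see [18] for Wasserstein contraction of the ordinary slice sampler. The $n$ extra variables are what make the contraction rate a constant.

**Lemma 5** *For $0<c<c'$, one can couple $x\sim\pi_c$ and $x'\sim\pi_{c'}$ so that $\mathbb E|f(x)-f(x')|\le(c'-c)/2$.*

**Proof** The ratio $(c-t)_+^n/(c'-t)^n$ is nonincreasing in $t<c'$. So $f(x)$ is stochastically smaller than $f(x')$, and we may couple them with $f(x)\le f(x')$. It remains to show that $m(c)=\mathbb E_{\pi_c}f$ has derivative at most $1/2$.

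Put $W_k(c)=\int(c-f)_+^k\,dx/k!$. Then $W_{n+1}'=W_n$ and $W_n'=W_{n-1}$, and

$$m(c)=c-(n+1)W_{n+1}/W_n.$$

Now $W_{n+1}(c)$ is the volume of the section at height $c$ of the convex set

$$\{(x,y,c): x\in\mathbb R^n_+,\ y\in\mathbb R^{n+1}_+,\ f(x)+\|y\|_1\le c\}.$$

By the Brunn–Minkowski inequality, $W_{n+1}^{1/(2n+1)}$ is concave. That is, $W_{n+1}W_{n-1}\le\frac{2n}{2n+1}W_n^2$. Hence

$$m'(c)=1-(n+1)\Big(1-\frac{W_{n+1}W_{n-1}}{W_n^2}\Big)\le1-\frac{n+1}{2n+1}<\frac12.\qquad\square$$

**Theorem 3** *For every admissible $f$, after rescaling, a point within total variation distance $\delta$ of $\pi$ can be drawn with $O(n\log^3(n/\delta))$ queries.*

**Proof** Compare (9) with a stationary copy $(c'_k,x'_k)$. By (8), $\mathbb Ec_0'\le2n+1$, so $\mathbb E|c_0-c_0'|\le2n+2$. Using Lemma 5 and the same $\Gamma$'s in both copies, we get

$$\mathbb E|f(x_k)-f(x_k')|\le(n+1)2^{-k}.$$

The density of $\Gamma_k$ is unimodal and at most 1, so shifting it by $d$ moves it by at most $|d|$ in total variation. In the last round we can therefore make $c_{k+1}=c'_{k+1}$, except with probability $(n+1)2^{-k}$. For $k=\lceil\log_2(3(n+1)/\delta)\rceil$, the point $x_{k+1}$ is thus within $\delta/3$ of $\pi$.

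Next, $\Gamma_{j-1}\le c_j\le1+\Gamma_0+\dots+\Gamma_k$ for $1\le j\le k+1$. Let $B=3(k+2)(n+2)/\delta$. The density bound and Markov's inequality show that all the $c_j$ lie in $[1/B,B]$, except with probability $\delta/3$. If one does not, we stop and return $0$.

For $c\in[1/B,B]$, (7) shows that the bounds $r=1/B$ and $R=2B$ are valid for $L_c$. One query to $f$ decides membership in $L_c$. We make each of the $k+2$ draws by Theorem 2, with accuracy $\delta/(3(k+2))$. Each costs $O(n\log^2(n/\delta))$ queries, including its rescaling. $\square$

## 7 DESCRIPTION AND ANALYSIS OF THE VOLUME ALGORITHM.

We anneal through exponential weights, as Lovász and Vempala do [17]. Since no warm start is needed, each temperature can use a single independent sample. Let

$$Z(\lambda)=\int_{\mathbb R^n_+}e^{-f(x)-\lambda\|x\|_1}dx.$$

We wish to estimate $Z(0)$.

**Lemma 6** *The function $\lambda^nZ(\lambda)$ is nondecreasing, and for $\lambda>0$,*

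$$1-\frac n\lambda\le\lambda^nZ(\lambda)\le1,\qquad 1-2n(n+1)\lambda\le\frac{Z(\lambda)}{Z(0)}\le1.$$

**Proof** We have $\lambda^nZ(\lambda)=\mathbb E\,e^{-f(X/\lambda)}$, where $X$ has independent exponential coordinates of mean 1. This is nondecreasing in $\lambda$ and at most 1. By (7), $e^{-f(x)}\ge1-\|x\|_1$, which gives the first lower bound.

Also $Z(\lambda)/Z(0)\ge1-\lambda\,\mathbb E_\pi\|x\|_1$, and $\mathbb E_\pi\|x\|_1\le2n(n+1)$ by (7) and (8). $\square$

**AlgorithmB** is as follows.

- Set
$$\lambda_0=\frac{\epsilon}{20n(n+1)},\qquad \Lambda=\log\frac{10n}{\epsilon\lambda_0},\qquad\alpha=\frac{\epsilon^2}{4000\,n\Lambda},\qquad\lambda_k=\lambda_0(1+\alpha)^k.$$
Let $m$ be the least index with $\lambda_m\ge10n/\epsilon$, so that $m\le3\Lambda/\alpha$.
- For $k=0,\dots,m-1$, independently draw $X_k$ with density proportional to $e^{-f(x)-\lambda_k\|x\|_1}$. Use Theorem 3 with accuracy $1/(9m)$.
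- Put $Y=\prod_ke^{-\alpha\lambda_k\|X_k\|_1}$, and return $\lambda_m^{-n}/Y$.

**Theorem 4** *For every admissible $f$, after rescaling, AlgorithmB makes $O(n^2\epsilon^{-2}\log^5(n/\epsilon))$ queries. With probability at least $7/9$ it returns $\int e^{-f}$ to relative error $\epsilon$. In particular, this holds for the volume of any corner given by a membership oracle.*

**Proof** First suppose that the samples are exact, and write $Z_k=Z(\lambda_k)$. The $k$th factor of $Y$ has mean $Z_{k+1}/Z_k$, so $\mathbb EY=Z_m/Z_0$. By the monotonicity in Lemma 6, the second moment of that factor is

$$\frac{Z(\lambda_k(1+2\alpha))}{Z_k}\le\left(\frac{(1+\alpha)^2}{1+2\alpha}\right)^n\frac{Z_{k+2}}{Z_k}\le e^{n\alpha^2}\frac{Z_{k+2}}{Z_k}.$$

The resulting product telescopes:

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{mn\alpha^2}\prod_{k=0}^{m-1}\frac{Z_kZ_{k+2}}{Z_{k+1}^2}=e^{mn\alpha^2}\,\frac{Z_0}{Z_1}\,\frac{Z_{m+1}}{Z_m}\le e^{mn\alpha^2+n\alpha}\le e^{\epsilon^2/1000}.$$

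By Chebyshev's inequality, $|Y/\mathbb EY-1|\le\epsilon/10$ with probability at least $8/9$. The ratio of the output to $Z(0)$ is

$$\frac1{\lambda_m^nZ_m}\cdot\frac{Z_0}{Z(0)}\cdot\frac{\mathbb EY}{Y}.$$

By Lemma 6, both $\lambda_m^nZ_m$ and $Z_0/Z(0)$ lie in $[1-\epsilon/10,1]$. So on this event the ratio lies in $[1-\epsilon,1+\epsilon]$. Inexact sampling adds at most $1/9$ to the failure probability.

Each function $f+\lambda_k\|x\|_1$ is admissible, with $r=1/(1+\lambda_k)$ and $R=2$. There are $m=O(n\epsilon^{-2}\log^2(n/\epsilon))$ samples, and each costs $O(n\log^3(n/\epsilon))$ queries. $\square$

## Appendices

## A Proofs of the Lower Bounds

**Theorem 5** *Consider randomized algorithms that make at most $Q$ membership queries to a corner in $\mathbb R^n$, with $r=1$ and $R=2$. There is an absolute constant $C$ for which the following hold.*

*(1) Sampling within total variation distance $1/2$ of uniform on every such corner requires $Q=\Omega(n)$.*

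*(2) If $n\ge C\log^3(n/\epsilon)$, estimating the volume of every such corner to relative error $\epsilon$ with probability $2/3$ requires $Q=\Omega\big(n^2\epsilon^{-2}\log^{-6}(n/\epsilon)\big)$.*

**Proof of (1)** Let $K$ be a box whose sides are independently 1 or 2 with equal probability. Call an output good if it lies in $K$ and at least $n/8$ of its coordinates exceed 1.

For large $n$, a uniform point of this random box is good with probability at least $3/4$. The algorithm's output must therefore be good with probability at least $1/4$.

Once its random choices are fixed, the algorithm has at most $2^Q$ possible outputs. Each is good for at most a fraction $2^{-n/8}$ of the boxes. Thus $Q\ge n/8-2$. $\square$

**Proof of (2)** We take a product of many low-dimensional cubes, each with many small caps removed at random. Bodies cut out by many halfspaces, each excluding little mass, were used by Nazarov [19] for another purpose. The relative effect on the volume of a small bias in the removals is multiplied by the number of factors, while a query reveals only a constant number of removals.

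*The caps.* Let $s$ be the least integer with $s!\ge3200n/\epsilon^2$, so that $s=O(\log(n/\epsilon))$. Divide $b=s^3$ coordinates into $s$ groups of size $s^2$. For a set $J$ containing one coordinate from each group, define

$$H_J=\Big\{x\in[0,1]^b:\sum_{k\in J}(1-x_k)<1\Big\}.$$

This cap has volume $1/s!$. If $|J\cap J'|=k$, then

$$\operatorname{vol}(H_J\cap H_{J'})\le\frac1{s!\,(s-k)!}\le\frac{s^k}{(s!)^2}.$$

For independent uniform $J$ and $J'$, we have $\mathbb E\,s^{|J\cap J'|}=(1+(s-1)/s^2)^s\le e$. So we can fix a list of $s!$ caps, repetitions allowed, such that the number $\chi(x)$ of caps containing $x$ satisfies

$$\int\chi=1,\qquad\int\chi(\chi-1)\le e.$$

*One factor.* Remove each cap on the list independently with probability $p\in[1/2,3/4]$. What remains of the cube is a corner containing the unit vectors. Its expected volume is $v(p)=\int(1-p)^\chi$. Apply Jensen's inequality, first to Lebesgue measure on the cube and then to the probability measure $\chi\,dx$. This gives

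$$v(p)\ge1-p\ge\frac14,\qquad -v'(p)=\int\chi(1-p)^{\chi-1}\ge(1-p)^e\ge\frac1{50}. \tag{10}$$

The decision about one cap changes the volume by at most $1/s!$. By the Efron–Stein inequality [11], the variance of the volume is at most $s!\cdot(1/s!)^2=1/s!$.

*The product.* Let $\ell=\lfloor n/b\rfloor$, and choose $C$ so that $\ell\ge500$. Let $K$ be the product of $\ell$ independent factors and a unit cube of dimension $n-\ell b$. Its volume has mean $v(p)^\ell$, and relative variance at most

$$(1+16/s!)^\ell-1\le32n/s!\le\epsilon^2/100.$$

So with probability at least $0.99$, the volume is within relative error $\epsilon$ of its mean. With probability at least $0.65$, the algorithm's answer then lies between $(1-\epsilon)^2v(p)^\ell$ and $(1+\epsilon)^2v(p)^\ell$.

Put $\gamma=250\epsilon/\ell\le1/4$. By (10) and $v\le1$,

$$\left(\frac{v(1/2)}{v(1/2+\gamma)}\right)^\ell\ge e^{5\epsilon}>\left(\frac{1+\epsilon}{1-\epsilon}\right)^2.$$

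The two intervals for $p=1/2$ and $p=1/2+\gamma$ are therefore disjoint. So the answers in these two cases differ by at least $0.3$ in total variation.

*The information in a query.* Regard each removal as a coin toss. A query outside the unit cube is answered without looking at any coin. For any other query, go through the caps, in all the factors, that contain the corresponding part of the queried point. Read their coins one at a time, and stop at the first removed cap.

When $p=1/2$, this reads at most two new coins in expectation, whatever has been read before. The relative entropy of a fair coin with respect to a coin of bias $1/2+\gamma$ is $-\frac12\log(1-4\gamma^2)\le3\gamma^2$. By the chain rule, the relative entropy between the two records of coins read is at most $6Q\gamma^2$. Pinsker's inequality gives $0.3\le\sqrt{3Q\gamma^2}$. Hence $Q=\Omega(\ell^2/\epsilon^2)$, as required. $\square$

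## B Error Due to Finite Differences

We prove Lemma 4. For almost every $y$, the function

$$G(v)=F(y+v)-F(y)-\nabla F(y)\cdot v$$

is defined. It is convex and nonnegative, with $G(0)=0$.

Let $\partial_l$ denote the right derivative in coordinate $l$. By convexity,

$$G(n\tau e_l)\le n\tau\big(\partial_lF(y+n\tau e_l)-\partial_lF(y)\big).$$

Since $0\le\partial_lF\le1$, the integral of the difference in parentheses over any interval of values of $y_l$ is at most $n\tau$. Averaging over an interval of length $2\eta$ gives

$$\mathbb E\,G(n\tau e_l)\le\frac{n^2\tau^2}{2\eta}.$$

Each $v_k$ is a convex combination of $0,n\tau e_1,\dots,n\tau e_n$, so the same bound holds for $\mathbb E\,G(v_k)$. Finally,

$$|q_j(y)-\partial_jF(y)|=\frac{|G(v_j)-G(v_{j-1})|}{\tau}\le\frac{G(v_j)+G(v_{j-1})}{\tau}.$$

Taking expectations, summing over $j$ and dividing by two gives $n^3\tau/(2\eta)$. $\square$
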